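# Exact Detailed Decompositions of Quantile Gaps with High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconditional quantile regression divides a quantile gap among covariates, but only to first order and at a nonparametric rate. We study exact divisions. Given a linear decomposition of means, exactly one extension to quantiles adds up to the gap, is invariant to the order and grouping of covariates, is additive over monotone components of the outcome, and is continuous. For a nonzero gap, it has a closed form that contains no density. We find its minimax rate at a fixed quantile level, for two observed distributions with positive Hölder densities and high-dimensional learners that meet a product-rate condition. The rate is parametric unless a contribution is large relative to the net gap. The lower bound applies to every exact, grouping-invariant rule. With more smoothness and a nondegenerate variance, a single confidence interval is valid whether the gap is large, small, or zero.

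**Keywords:** detailed decomposition, debiased machine learning, minimax rate, unconditional quantile regression

## 1 Introduction

When two groups differ in an outcome, researchers want to know how much of the difference belongs to each covariate. For means, the Oaxaca–Blinder method gives contributions that add up and do not depend on how covariates are ordered or grouped. For quantiles, the available methods involve trade-offs (Fortin, Lemieux, and Firpo, 2011). A leading choice is the recentered influence function (RIF) regression of Firpo, Fortin, and Lemieux (2009, 2018).

Sasaki, Ura, and Zhang (2022) cite this use as a reason to study the unconditional quantile partial effect (UQPE), and they develop inference for it with high-dimensional controls. Two limitations of the parameter remain. It is a first-order approximation, and its denominator is a density, which slows the rate of convergence.

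As an example, let the log wage be a college dummy plus independent standard normal noise, with college shares $1/4$ and $3/4$ in the two groups. The gap is $0.48$ at both the 10th and the 90th percentiles, and college explains all of it. The linear RIF regression is correctly specified, yet it attributes $0.33$ and $0.66$ to college. It therefore reports a wider 90–10 range where there is no change. Sequential decompositions (DiNardo, Fortin, and Lemieux, 1996; Chernozhukov, Fernández-Val, and Melly, 2013) have no such error, but they depend on the order of the covariates. The Shapley decomposition (Shorrocks, 2013) averages over orders, but it depends on how finely the covariates are itemized.

Let $F_0,F_1$ be the two outcome distributions, $q_0,q_1$ their $\tau$-th quantiles, and $g=q_1-q_0$. Applying a linear decomposition of means to the outcome $1\{Y>y\}$ gives $F_0(y)-F_1(y)=\sum_jD_j(y)$. Theorem 1 shows that four requirements force the contribution of factor $j$ to the quantile gap to be
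$$
C_j(\tau)=\int_{q_0}^{q_1}\frac{D_j(y)}{F_0(y)-F_1(y)}\,dy. \tag{1}
$$
The denominator cannot vanish between the two quantiles, because $\tau$ separates $F_0$ from $F_1$ there.

We then determine how well exact contributions can be estimated from $N$ observations. Suppose that the outcome densities are positive and $\alpha$-Hölder, that $|D_j|\le A$, and that the nuisance learners meet a product-rate condition. For $\alpha\ge1/2$, the rate is
$$
N^{-1/2}+A\min\big\{(N|g|)^{-1/2},\,N^{-\alpha/(2\alpha+1)}\big\}.
$$
A different exponent applies when $\alpha<1/2$. Theorem 2 attains the rate. Theorem 3 shows that, for $A\ge N^{-1/2}$ and gaps up to a small multiple of $A$, no estimator of any exact, grouping-invariant rule improves on it. Thus the slow rate of the UQPE disappears at a fixed nonzero gap, and it is unavoidable when large contributions offset each other.

Several ingredients come from earlier work. Integrating marginal effects along a path is due to Aumann and Shapley (1974), and Horiuchi, Wilmoth, and Pletcher (2008) use it for decompositions in demography. The step from grouping invariance to proportionality is familiar from claims problems (O'Neill, 1982; Ju, Miyagawa, and Sakai, 2007), and the reduction to step functions from cost sharing (Moulin, 2002). To our knowledge, formula (1), its characterization, and the minimax theory are new.

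Rothe (2015) shows that ceteris paribus contributions generally leave interaction and dependence terms. Formula (1) is an attribution of the whole gap, so it does not conflict with that result. Koh (2026) develops game-theoretic decompositions of mean differences. Kato and Sasaki (2026) obtain a parametric rate for the UQPE itself through quantile regression, whereas we use no model for conditional quantiles.

**Notations.** The level $\tau\in(0,1)$ is fixed and usually suppressed. We write $q_d=\inf\{y:F_d(y)\ge\tau\}$, $q=(q_0,q_1)$, and $D=F_0-F_1$. The $L^2$ norm is $\|\cdot\|$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

## 2 Exact Decomposition, Estimation, and Inference for $C_j(\tau)$

### 2.1 The Exact Decomposition

A *problem* is a list $\mathcal P=(F_0,F_1;D_1,\dots,D_J)$ with $\sum_jD_j=D$. Here $D_j(y)=\nu_j((y,\infty))$ for a finite signed measure $\nu_j$ of total mass zero, so factor $j$ contributes $\int\varphi\,d\nu_j$ to the mean gap in $\varphi(Y)$. One factor may be the unexplained remainder. We consider problems of two kinds:

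- *Discrete:* all the measures have finite support, and neither $F_0$ nor $F_1$ takes the value $\tau$.
- *Continuous:* all the functions are continuous, $F_d(y)=\tau$ only at $y=q_d$, and $g\ne0$.

A problem is *proper* if $F_0-\sum_{j\in S}D_j$ is a distribution function for every $S$. This holds when the groups share a conditional distribution function that is additive in the covariates. The partial sums are then the usual counterfactual distributions.

A *rule* assigns contributions $(C_1,\dots,C_J)$ to each problem. For a nondecreasing, left-continuous $\varphi$, let $\varphi\mathcal P$ be the problem for the outcome $\varphi(Y)$. We impose the following requirements whenever the problems involved are in the domain.

1. **Exactness (A1).** $\sum_jC_j=g$.
2. **Grouping invariance (A2).** If factors are merged into groups, listed in any order, each group receives the sum of its members' contributions.
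3. **Additivity (A3).** $C((\varphi+\varphi')\mathcal P)=C(\varphi\mathcal P)+C(\varphi'\mathcal P)$.
4. **Continuity (A4).** $C$ is continuous under uniform convergence of $(F_0,F_1,D_1,\dots,D_J)$.

To interpret A3, suppose that taxes and take-home pay both increase with the wage. Their quantile gaps sum to the wage gap, and A3 asks the same of each contribution. The Shapley rule violates A2 already when the factors $(D/3,D/3,D/3)$ are merged into $(D/3,2D/3)$.

**Theorem 1.** *Exactly one rule satisfies A1–A4, and it is given by (1). The same holds if rules are defined only on proper problems.*

The rule is a mean decomposition of a transformed outcome. By Fubini's theorem,
$$
C_j=\int R\,d\nu_j,\qquad R(y)=\int_{q_0\wedge q_1}^{q_0\vee q_1}\frac{1\{y>t\}}{|D(t)|}\,dt. \tag{2}
$$
A researcher can therefore replace the RIF by $R(Y)$ and keep the same mean decomposition. This removes the error from linearizing the quantile. Any misspecification of the mean decomposition carries over.

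Suppose now that the densities $f_0,f_1$ are continuous and positive on an interval containing both quantiles. Let $q_t$ and $f_t$ be the quantile and density of $(1-t)F_0+tF_1$. Differentiating $F_0(q_t)-tD(q_t)=\tau$ gives $f_t(q_t)\,dq_t=D(q_t)\,dt$, and hence
$$
C_j=\int_0^1\frac{D_j(q_t)}{f_t(q_t)}\,dt. \tag{3}
$$
The RIF decomposition keeps only the value of the integrand at $t=0$.

Another form is convenient for estimation. For $a=(a_0,a_1)$, put $y_s(a)=a_0+s(a_1-a_0)$ and
$$
\begin{aligned}
\bar f_a(s)&=\frac{F_0(y_s(a))-F_0(a_0)+F_1(a_1)-F_1(y_s(a))}{a_1-a_0}\\
&=\int_0^sf_0(y_r(a))\,dr+\int_s^1f_1(y_r(a))\,dr.
\end{aligned} \tag{4}
$$
Since $D(y_s(q))=g\bar f_q(s)$,
$$
C_j=\int_0^1\frac{D_j(y_s(q))}{\bar f_q(s)}\,ds. \tag{5}
$$
When $g=0$, we define $C_j$ by (5), using the second line of (4). This agrees with (3). If $F_0=F_1$, it is the RIF term $D_j(q_0)/f_0(q_0)$.

With many small factors, the closed form also approximates the Shapley decomposition, which involves $2^J$ counterfactual quantiles. The next result is a quantitative instance of the asymptotic value of Aumann and Shapley (1974).

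**Proposition 1.** *Suppose that, for every $z\in[0,1]^J$, $F_0-\sum_jz_jD_j$ is a distribution function whose $\tau$-th quantile lies in the interior of an interval $I$, and whose density on $I$ is at least $c>0$ and $M$-Lipschitz. Let $\delta_j=\sup_I(|D_j|+|D_j'|)$. Then the Shapley contribution $\mathrm{Sh}_j$ satisfies*
$$
|\mathrm{Sh}_j-C_j|\lesssim\delta_j\Big(\sum_i\delta_i^2\Big)^{1/2},
$$
*with a constant that depends only on $c$ and $M$.*

### 2.2 Doubly Robust Score

We observe $N$ independent copies of $Z=(Y^0,X^0,Y^1,X^1)$, where $Y^d\sim F_d$. The two halves of $Z$ may be independent, as with two cross sections paired by index, or dependent in any way.

Fix one factor, which may be a group of covariates, and write $B=D_j$ and $C=C_j$. Let $\mathcal G$ be a linear space of square-integrable functions of $X^0$, and let $m(\cdot,y)\in\mathcal G$ be the projection of $1\{Y^0>y\}$ on it. We consider factors of the form
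$$
B(y)=\mathbb E\,T(Z,m(\cdot,y)),\qquad \mathbb E\,T(Z,v)=\mathbb E[\omega(X^0)v(X^0)]\quad\text{for all }v\in\mathcal G,
$$
where $T$ is linear in $v$ and has a Riesz representer $\omega\in\mathcal G$. A leading choice is
$$
T(Z,v)=(X_j^1-X_j^0)\int_0^1\partial_jv\big(X^0+t(X^1-X^0)\big)\,dt.
$$
If $\mathcal G$ consists of affine functions, this gives the Oaxaca–Blinder decomposition. If $m$ is a smooth conditional survival function, these factors sum to the composition effect without any linearity. The choice $T(Z,v)=\partial_1v(X^0)$, with $Y^1=Y^0$, makes $C$ the UQPE.

As in Chernozhukov, Newey, and Singh (2022) and Sasaki, Ura, and Zhang (2022), we use the score
$$
\psi(Z,y)=T(Z,m(\cdot,y))+\omega(X^0)\big(1\{Y^0>y\}-m(X^0,y)\big).
$$
If $\hat\psi$ is formed from fixed functions $\hat m(\cdot,y),\hat\omega\in\mathcal G$, the projection and Riesz identities give
$$
\mathbb E\hat\psi(Z,y)-B(y)=-\mathbb E\big[(\hat\omega-\omega)(X^0)\,(\hat m-m)(X^0,y)\big]. \tag{6}
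$$

### 2.3 Estimation and Inference Procedure

Let $K$ be a Lipschitz kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Split the sample into a fixed number $L\ge2$ of equal folds. For fold $k$, proceed as follows.

1. Fit $\hat m$ and $\hat\omega$ on the other folds.
2. Let $\hat B(y)$ be the fold average of $\frac12\int_{-1}^1\hat\psi(Z_i,y+u/\sqrt N)\,du$. This short average removes the need for entropy conditions on the learners.
3. Let $\hat q=(\hat q_0,\hat q_1)$ be the fold's sample quantiles. Define $\hat f_a(s)$ by (4), using the fold's empirical distribution functions smoothed by $K$ with bandwidth $h\ge0$. The value $h=0$ means no smoothing.
4. Compute
$$
\hat C^{(k)}=\int_0^1\frac{\hat B(y_s(\hat q))}{\hat f_{\hat q}(s)}\,ds,
$$
and set it to zero if the expression is undefined.

Let $\hat C$ and $\hat S$ be the mean and the sample standard deviation of the $L$ fold estimates. Following Ibragimov and Müller (2010), we use the interval
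$$
CI=\big[\hat C\pm t_{L-1,1-\rho/2}\,\hat S/\sqrt L\big],
$$
where $t_{L-1,1-\rho/2}$ is a Student quantile.

## 3 Asymptotic Theory

The law of $Z$, the dimension of the covariates, and the gap may all change with $N$. The positive constants $c,M,\alpha$ and the compact interval $I$ do not. The upper bounds hold along every such sequence and are uniform in that sense.

**Assumption 1.**

1. For $d=0,1$, $[q_d-c,q_d+c]\subset I$. On $I$, $F_d$ has a density $f_d\ge c$ whose $\alpha$-Hölder norm is at most $M$.
2. $B$ is $M$-Lipschitz on $I$.
3. For $y,y'\in I$, $\mathbb E|\psi(Z,y)|^{2+c}\le M$ and $\|\psi(\cdot,y)-\psi(\cdot,y')\|\le M|y-y'|^c$.

**Assumption 2.** For each fold, $\hat m(\cdot,y),\hat\omega\in\mathcal G$, $\hat\psi$ is jointly measurable, and
$$
\sup_{y\in I}\|\hat\psi(\cdot,y)-\psi(\cdot,y)\|=o_P(1),\qquad \|\hat\omega-\omega\|\sup_{y\in I}\|\hat m(\cdot,y)-m(\cdot,y)\|=o_P(N^{-1/2}).
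$$

Assumption 2 is the usual condition for debiased estimation of a mean, imposed over $y\in I$. It does not become stronger as the gap shrinks. For the average-derivative factor, consider the logistic and Riesz Lasso estimators of Sasaki, Ura, and Zhang (2022), with sparsities $s_b,s_h$ and dictionary sizes $p_b,p_h$. Under their conditions, the error bounds in their Section 3 imply Assumption 2 when $s_bs_h\log(p_b)\log(p_h)=O(N^{1-\epsilon})$ for some $\epsilon>0$.

### 3.1 Minimax Rate

Define
$$
h_N=\max\{N^{-1/(2\alpha+1)},N^{-1/2}\},\qquad \gamma=\max\{1/2,1-\alpha\},
$$
$$
r_N(A,g)=N^{-1/2}\big\{1+A(|g|+h_N)^{-\gamma}\big\}.
$$

**Theorem 2.** *If Assumptions 1–2 hold, $\sup_I|B|\le A$, and $h=h_N$, then $\hat C-C=O_P(r_N(A,g))$.*

The estimator uses neither $A$ nor $g$. One might hope that a different definition of the contributions would be easier to estimate. The next theorem rules this out, even if A3 and A4 are dropped.

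**Theorem 3.** *Let $I=[\tau/2,(1+\tau)/2]$. There are positive constants $c,M,c',N_0$, depending only on $\tau$ and $\alpha$, with the following property. Let $N\ge N_0$, $N^{-1/2}\le A\le1$, and $0\le\underline g\le c'A$. Then there are two laws $P,P'$ that satisfy Assumption 1 with $B=D_1$, $\sup|B|\le A$, and $|g|\ge\underline g$, such that for every rule $C^*$ satisfying A1–A2 on proper problems,*
$$
\inf_{\tilde C}\ \max_{Q\in\{P,P'\}}Q\big(|\tilde C-C_1^*|\ge c'\,r_N(A,\underline g)\big)\ge\frac14.
$$
*The infimum is over all estimators.*

The two laws have two binary covariates and a correctly specified linear probability model, so least squares satisfies Assumption 2. Hence $r_N$ is the minimax rate over any class that contains these laws and on which Assumptions 1–2 and the bounds $A$ and $\underline g$ hold uniformly.

In the range of Theorem 3, the rate is parametric if and only if $A\lesssim(\underline g+h_N)^\gamma$. For $\alpha\ge1/2$, this condition reads
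$$
A^2\lesssim\underline g+N^{-1/(2\alpha+1)}.
$$
It holds when the gap is bounded away from zero, and also when the contribution is of no larger order than the gap. It fails when contributions of fixed size nearly cancel. Consequently, no rule is at once exact, grouping invariant, and uniformly estimable at the rate $N^{-1/2}$.

The Shapley rule is not covered by Theorem 3, because it violates A2. With many covariates, it is subject to the same bound.

**Corollary 1.** *Let $\alpha\ge1$. The lower bound of Theorem 3 also holds for the total Shapley contribution of a group of covariates, if the laws may have $p\ge M'r_N(A,\underline g)^{-2}$ dummy covariates, where $M'$ is a sufficiently large constant.*

### 3.2 Confidence Interval for $C_j(\tau)$

Let $y_s=y_s(q)$ and $\Gamma(a)=\int_0^1B(y_s(a))/\bar f_a(s)\,ds$, so that $C=\Gamma(q)$. Let $k_s(Z)$ be $\hat f_q(s)$ computed from the single observation $Z$. Define $\sigma^2=\mathrm{Var}(\xi)$, where
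$$
\xi=\int_0^1\frac{\psi(Z,y_s)}{\bar f_q(s)}\,ds-\int_0^1\frac{B(y_s)k_s(Z)}{\bar f_q(s)^2}\,ds-\sum_{d=0}^1\frac{\partial_{a_d}\Gamma(q)}{f_d(q_d)}1\{Y^d\le q_d\}.
$$

**Assumption 3.**

1. $\alpha>1$, and $|B'(y)-B'(y')|\le M|y-y'|^c$ on $I$.
2. $\sigma\ge c$.
3. $Nh^{2\alpha+1}\to0$ and $\sqrt N(|g|+h)\to\infty$.

The choice $h=N^{-1/3}$ satisfies the last condition for every gap. The choice $h=0$ satisfies it whenever $\sqrt N|g|\to\infty$, so no density estimate is needed at a fixed nonzero gap.

**Theorem 4.** *If Assumptions 1–3 hold, then*
$$
\sigma\asymp1+\frac{|B(q_0)|}{\sqrt{|g|+h}},\qquad \frac{\sqrt N(\hat C-C)}{\sigma}\rightsquigarrow N(0,1),\qquad \mathbb P(C\in CI)\to1-\rho.
$$

The interval requires no preliminary test of whether the gap or the contribution is zero.

## 4 Conclusion

A linear decomposition of means has exactly one extension to quantiles that satisfies A1–A4. Under our smoothness and learning conditions, it can be estimated with high-dimensional covariates at a rate that no exact, grouping-invariant rule improves on in the range of Theorem 3. The UQPE is the case of coinciding distributions, where the nonparametric rate is unavoidable. Our sampling results concern a fixed $\tau$ and two observed distributions. We do not treat bands over $\tau$ or a counterfactual $F_1$ that must itself be learned.

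## Appendix A: Proofs for Section 2

**Lemma 1.** *Under A1–A2, a factor equal to $xD$ receives $xg$ for every rational $x$. Under A4 as well, this holds for every real $x$.*

*Proof.* The case $J=1$ is A1. Let $\pi(x)$ be the first contribution in the problem with factors $(xD,(1-x)D)$. By A2, a factor $xD$ receives $\pi(x)$ in any problem with the same $F_0,F_1$ and $J\ge2$. Merging the first two factors of $(xD,x'D,(1-x-x')D)$ gives
$$
\pi(x+x')=\pi(x)+\pi(x')\qquad(x,x'\ge0).
$$
Thus $\pi(0)=0$. A1 gives $\pi(x)+\pi(1-x)=g$, so $\pi(1)=g$. The claim follows for rational $x\ge0$, then for rational $x<0$, and for real $x$ by continuity.

The values of $x$ for which the two-factor problem is proper form an interval that contains $[0,1]$ and is symmetric about $1/2$. If $x,x'\ge0$ and $x+x'$ lies in this interval, the three-factor problem is also proper. The argument therefore applies within proper problems. ∎

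**Proof of Theorem 1.**

*Existence.* Formula (1) clearly satisfies A1 and A2. By symmetry, take $q_0\le q_1$.

For A3, put $\varphi^+(z)=\sup\{y:\varphi(y)\le z\}$. Left continuity gives $\{\varphi(Y)>z\}=\{Y>\varphi^+(z)\}$, and the transformed quantiles are $\varphi(q_d)$. Hence
$$
C_j(\varphi\mathcal P)=\int_{\varphi(q_0)}^{\varphi(q_1)}\frac{D_j}{D}(\varphi^+(z))\,dz=\int_{[q_0,q_1)}\frac{D_j}{D}\,d\varphi,
$$
which is additive in $\varphi$.

For A4, let $\mathcal P^n\to\mathcal P$ uniformly. The quantiles converge, and they are eventually constant if $\mathcal P$ is discrete. This settles the case $g=0$. If $g>0$, let $z=(q_0+q_1)/2$, so that $F_0(z)>\tau>F_1(z)$. On $[q_0^n,q_1^n)$,
$$
D^n(y)\ge\min\{F_0^n(z)-\tau,\ \tau-F_1^n(z)\},
$$
which is eventually bounded away from zero. Bounded convergence gives A4.

*Uniqueness.* First consider a problem supported on at most two points. Each $D_j$ is then described by one number $d_j$. If $\sum_jd_j\ne0$, or if all $d_j$ vanish, every factor is a multiple of $D$ and Lemma 1 determines the rule.

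Otherwise $F_0=F_1$ and the $d_j$ take both signs. Keep $F_0$ fixed and multiply one nonzero $d_j$ by $1-\eta$, choosing its sign so that $F_1$ remains a distribution function. For small $\eta>0$, the new problem is discrete and has $D\ne0$ and $g=0$. Its contributions vanish by Lemma 1. By A4, so do those of the original problem.

Next, take a discrete problem with support $z_1<\dots<z_r$. On this support,
$$
y=z_1+\sum_{i<r}(z_{i+1}-z_i)1\{y>z_i\}.
$$
Every summand and every partial sum defines a discrete problem. A3 reduces the rule to the cases already settled.

Finally, a continuous problem is the uniform limit of the discrete problems obtained by applying the right-hand side above to $Y$, along grids that expand, become finer, and avoid $q_0$ and $q_1$. A4 then determines the rule. Shrinking a factor and transforming the outcome both preserve properness, which proves the last assertion. ∎

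**Proof of Proposition 1.** Let $v(z)$ and $f^z$ be the quantile and density of $F_0-\sum_iz_iD_i$. Then $\partial_jv(z)=D_j(v(z))/f^z(v(z))$. The formula of Owen (1972) gives
$$
\mathrm{Sh}_j=\int_0^1\mathbb E\,\partial_jv(\zeta)\,dt,
$$
where the coordinates of $\zeta$ are independent, $\zeta_j$ is uniform on $[0,1]$, and the others are Bernoulli$(t)$. We have
$$
|v(\zeta)-q_t|\le\frac1c\Big|\sum_i(\zeta_i-t)D_i(q_t)\Big|,
$$
$$
|f^\zeta(v(\zeta))-f_t(q_t)|\le M|v(\zeta)-q_t|+\Big|\sum_i(\zeta_i-t)D_i'(q_t)\Big|.
$$
Each of the two sums has absolute mean at most $2(\sum_i\delta_i^2)^{1/2}$. Since $|D_j|,|D_j'|\le\delta_j$ and the densities are at least $c$, comparison with (3) gives the result. ∎

## Appendix B: Proofs of Theorems 2 and 4

We work on one fold, with size $n=N/L$ and empirical measure $\mathbb P_n$. Put $w=|g|+h$ and $\hat y_s=y_s(\hat q)$. In both theorems $h\to0$, and either $h\ge N^{-1/2}$ or $\sqrt Nw\to\infty$. In particular, $Nw\to\infty$.

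The event
$$
E=\Big\{\max_d|\hat q_d-q_d|\le\kappa N^{-1/2}\Big\}
$$
has probability arbitrarily close to one for large $\kappa$. On $E$, for large $N$, $h+|\hat q_1-\hat q_0|\asymp w$ and all outcome values used below lie in $I$. Constants may depend on $\kappa$.

**Lemma 2.** *The quantity*
$$
\int_0^1\big|\hat B(\hat y_s)-B(\hat y_s)-(\mathbb P_n-P)\psi(\cdot,y_s)\big|\,ds
$$
*is $O_P(N^{-1/2})$. Under Assumption 3.1, it is $o_P(N^{-1/2})$.*

*Proof.* The expression inside the absolute value is the average over $u\in[-1,1]$, at $y=\hat y_s+u/\sqrt N$, of
$$
(\mathbb P_n-P)\{\hat\psi(\cdot,y)-\psi(\cdot,y_s)\}+\{P\hat\psi(\cdot,y)-B(y)\}+\{B(y)-B(\hat y_s)\}.
$$
On $E$, the average of the first term is bounded in absolute value by
$$
\frac12\int_{|u|\le\kappa+1}\big|(\mathbb P_n-P)\{\hat\psi(\cdot,y_s+u/\sqrt N)-\psi(\cdot,y_s)\}\big|\,du.
$$
Given the training folds, this has expectation $o_P(N^{-1/2})$ uniformly in $s$, by Assumptions 1.3 and 2. Integrate over $s$ and apply Markov's inequality.

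The second term is uniformly $o_P(N^{-1/2})$ by (6). The third is $O(N^{-1/2})$. Under Assumption 3.1, its linear part averages to zero and the remainder is $o(N^{-1/2})$. ∎

**Lemma 3.** *Let $e(s)=\hat f_{\hat q}(s)-\bar f_{\hat q}(s)$. Then*
$$
\sup_s|e(s)|=O_P\big((Nw)^{-1/2}+h^{\alpha+1}/w\big)=o_P(1).
$$
*If $\sqrt Nw\to\infty$, then uniformly in $s$,*
$$
e(s)=(\mathbb P_n-P)k_s+o_P((Nw)^{-1/2})+O_P(h^{\alpha+1}/w).
$$

*Proof.* Smoothing changes $F_d$ by $O(h^{\alpha+1})$ and $f_d$ by $O(h^\alpha)$. The two lines of (4) therefore bound the bias at $a$ by a constant times $h^{\alpha+1}/(h+|a_1-a_0|)$.

For the centered part, let $\hat F_d$ be the empirical distribution function and define
$$
H_d(v)=\sqrt{n/w}\,\big\{(\hat F_d-F_d)(q_0+wv)-(\hat F_d-F_d)(q_0)\big\},\qquad q_0+wv\in I.
$$
Since $nw\to\infty$ and $f_d\le M$, these processes are bounded in probability and asymptotically equicontinuous on bounded sets. This is the standard tightness of the local empirical process. It follows from van der Vaart and Wellner (1996, Theorem 2.11.22), applied to scaled indicators of intervals after the quantile transformation.

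Let $\tilde H_d$ be $H_d$ smoothed with bandwidth $\eta=h/w$, and put $v_s=(y_s(a)-q_0)/w$. The centered part of $\hat f_a(s)$ equals $(nw)^{-1/2}U_a(s)$, where
$$
U_a(s)=\frac{\tilde H_0(v_s)-\tilde H_0(v_0)+\tilde H_1(v_1)-\tilde H_1(v_s)}{v_1-v_0}.
$$
When $\eta>0$, we also have
$$
U_a(s)=\int_0^s\tilde H_0'(v_r)\,dr+\int_s^1\tilde H_1'(v_r)\,dr,\qquad \tilde H_d'(v)=\frac1\eta\int K'(u)H_d(v-\eta u)\,du.
$$
Together, these forms give $|U_a(s)|\lesssim\max_d\sup|H_d|/(\eta+|v_1-v_0|)$, with the supremum over a bounded set. At $a=\hat q$, the denominator is bounded away from zero on $E$. This proves the first claim.

If $\sqrt Nw\to\infty$, replacing $q$ by $\hat q$ moves each $v_s$ by $o_P(1)$. At $a=q$, we have $\eta+|v_1-v_0|=1$. Use the first form when $\eta\le1/2$ and the second when $\eta>1/2$. Equicontinuity gives $\sup_s|U_{\hat q}(s)-U_q(s)|=o_P(1)$. Finally, $(nw)^{-1/2}U_q(s)=(\mathbb P_n-P)k_s$. ∎

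**Proof of Theorem 2.** We have $\bar f_{\hat q}\ge c$ on $E$, so Lemma 3 gives $\inf_s\hat f_{\hat q}(s)\ge c/2$ with probability approaching one. On that event,
$$
\hat C^{(k)}-C=\{\Gamma(\hat q)-\Gamma(q)\}+\int_0^1\frac{(\hat B-B)(\hat y_s)}{\hat f_{\hat q}(s)}\,ds-\int_0^1\frac{B(\hat y_s)e(s)}{\hat f_{\hat q}(s)\bar f_{\hat q}(s)}\,ds. \tag{7}
$$
The second term is $O_P(N^{-1/2})$ by Lemma 2 and Assumption 1.3. The third is at most a constant times $A\sup_s|e(s)|$.

For the first term, let $\beta=\min\{\alpha,1\}$ and $\delta=\max_d|a_d-q_d|$. We claim that
$$
\sup_s|\bar f_a(s)-\bar f_q(s)|\lesssim\delta(\delta+|g|)^{\beta-1}. \tag{8}
$$
If $|g|\le4\delta$, this follows from the second line of (4) and Hölder continuity. If $|g|>4\delta$, subtract the constant $f_d(q_0)$ from $f_d$. This changes $\bar f_a(s)$ by an amount that does not depend on $a$. The resulting numerator in (4) is $O(|g|^{1+\beta})$ and changes by $O(\delta|g|^\beta)$ between $q$ and $a$. The denominator changes by at most $2\delta\le|g|/2$. This proves (8).

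Since $B$ is Lipschitz, the total error in (7) is of stochastic order
$$
N^{-1/2}+A\Big\{(Nw)^{-1/2}+\frac{h^{\alpha+1}}w+N^{-1/2}(N^{-1/2}+|g|)^{\beta-1}\Big\}.
$$
If $\alpha<1/2$, then $h=N^{-1/2}$ and each term in braces is $O(N^{-1/2}w^{\alpha-1})$.

If $\alpha\ge1/2$, then $h^{\alpha+1/2}=N^{-1/2}$, so the second term is at most the first. The third is also $O((Nw)^{-1/2})$. This is immediate if $\alpha\ge1$ or $|g|\ge h$. In the remaining case, it is at most $N^{-\alpha/2}\le N^{-\alpha/(2\alpha+1)}\asymp(Nw)^{-1/2}$. Averaging over the folds completes the proof. ∎

**Proof of Theorem 4.** Put $V=1+|B(q_0)|/\sqrt w$. We expand the three terms of (7).

Under Assumption 3.1, $\Gamma$ has a bounded, equicontinuous gradient. The Bahadur representation
$$
\hat q_d-q_d=-\frac{(\mathbb P_n-P)1\{Y^d\le q_d\}}{f_d(q_d)}+o_P(N^{-1/2})
$$
therefore linearizes the first term. Both $\hat f_{\hat q}$ and $\bar f_{\hat q}$ equal $\bar f_q+o_P(1)$ uniformly, so Lemma 2 linearizes the second.

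For the third term, $Nh^{2\alpha+1}\to0$ implies $h^{\alpha+1}/w=o((Nw)^{-1/2})$. Moreover,
$$
|B(y_s)|\le|B(q_0)|+Mw\lesssim V\sqrt w,\qquad B(\hat y_s)-B(y_s)=o_P(w).
$$
Lemma 3 now yields
$$
\hat C^{(k)}-C=(\mathbb P_n-P)\xi+o_P(V/\sqrt N). \tag{9}
$$

Write $\xi=\xi_1-\xi_2$, where $\xi_2=\int_0^1B(y_s)k_s/\bar f_q(s)^2\,ds$. The term $\xi_1$ has bounded moments of order $2+c$. By the two lines of (4), $|k_s|\lesssim1/w$. Also, $k_s$ vanishes unless $Y^0$ or $Y^1$ lies within $h$ of the segment joining $q_0$ and $q_1$, an event of probability $O(w)$. Thus
$$
|\xi_2|\lesssim V/\sqrt w,\qquad \mathbb E\xi_2^2\lesssim V^2,\qquad |\mathbb E\xi_2|\lesssim1,
$$
and $\sigma\lesssim V$.

Along a subsequence with $V$ bounded, Assumption 3.2 gives $\sigma\gtrsim V$. Along a subsequence with $V\to\infty$, we have $w\to0$, $B(y_s)=B(q_0)(1+o(1))$, and $\mathbb Ek_s=\bar f_q(s)+o(1)$. Hence $|\mathbb E\xi_2|\gtrsim|B(q_0)|$, and the Cauchy–Schwarz inequality gives
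$$
\mathbb E\xi_2^2\ge\frac{(\mathbb E\xi_2)^2}{\mathbb P(\xi_2\ne0)}\gtrsim\frac{B(q_0)^2}{w}.
$$
It follows that $\sigma\asymp V$ in all cases.

Since $\sup|\xi_2|=o(\sigma\sqrt N)$ and $\xi_1^2$ is uniformly integrable, Lindeberg's condition holds. The leading terms in (9) are independent across folds. The variables $\sqrt n(\hat C^{(k)}-C)/\sigma$ therefore converge jointly to $L$ independent standard normals, which gives both the normal limit and the Student coverage. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.**

*Step 1: a family of laws.* The two groups are independent, and each has two independent binary covariates. Their success probabilities are $(1/2,1/2)$ in group 0 and $(1/2+a,\,1/2-a+a/k)$ in group 1. Here $a\in[A/8,A/4]$ and $k$ is a positive integer. In both groups, the conditional density of the outcome on $[0,1]$ is
$$
f(y)+(x_1+x_2-1)(2y-1)/4,
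$$
where $f$ is a density with $|f-1|\le1/4$. The conditional density lies in $[1/2,3/2]$.

With $b(y)=y(1-y)/4$, the Oaxaca–Blinder factors are
$$
D_1=ab,\qquad D_2=-(1-1/k)ab,\qquad D=ab/k.
$$
The problem is continuous and proper, and $D_1=kD$. By Lemma 1, every rule satisfying A1–A2 has $C_1^*=kg$.

The gap solves $\int_{q_0}^{q_1}f=(a/k)b(q_1)$. The density bounds imply $b(q_1)\ge\tau(1-\tau)/9$. With $c_0=\tau(1-\tau)/90$, we obtain
$$
c_0A/k\le g\le A/k.
$$
Take $c'\le c_0$ and choose
$$
k=\max\{1,\lfloor c_0A/(\underline g+h_N)\rfloor\},\qquad w=3(\underline g+h_N)/c_0.
$$
Then $\underline g\le g\le2w/3$. We can make $w$ as small as needed by taking $c'$ small and $N_0$ large.

*Step 2: perturbations.* Let $\chi_0,\chi_1$ be smooth functions supported on $[-2,2]$ that integrate to zero on each half-line, with $\chi_0(v)=1$ and $\chi_1(v)=v$ on $[0,1]$. Let $\chi_2$ be smooth, vanish near $\tau$, and integrate to $-1$ on $[0,\tau]$ and to $1$ on $[\tau,1]$. Set
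$$
f(y)=1+\eta\chi_0\Big(\frac{y-\tau}w\Big)+\lambda w\chi_1\Big(\frac{y-\tau}w\Big)+\delta\chi_2(y),
$$
where $0\le\delta\le\epsilon N^{-1/2}$ and $\epsilon$ is a small constant. Then $q_0=\tau+t$ with $t\asymp\delta$, and $[q_0,q_1]\subset[\tau,\tau+w]$. The equation for the gap becomes
$$
g\{1+\eta+\lambda(t+g/2)\}-(a/k)\,b(\tau+t+g)=0.
$$
The derivative of the left-hand side in $g$ is $f(q_1)-(a/k)b'(q_1)\in[1/2,3/2]$. Its derivatives in $a$, $\eta$, and $t$ are $-b(q_1)/k$, $g$, and $\lambda g-(a/k)b'(q_1)$. Since $|b'|\le1/4$, implicit differentiation gives
$$
\frac{\partial(kg)}{\partial a}\gtrsim1,\qquad -\frac{\partial(kg)}{\partial\eta}\gtrsim A,\qquad -\frac{\partial(kg)}{\partial t}\gtrsim A\lambda\quad\text{if }\lambda\ge1/c_0.
$$

*Step 3: three pairs.* Unless specified otherwise, let $a=A/8$ and $\eta=\lambda=\delta=0$.

1. Compare $a=A/8$ with $a=A/8+\epsilon N^{-1/2}$. The targets differ by $\gtrsim N^{-1/2}$.
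2. If $\alpha\ge1/2$, compare $\eta=0$ with $\eta=\epsilon(Nw)^{-1/2}$. The targets differ by $\gtrsim A(Nw)^{-1/2}$.
3. If $\alpha<1/2$, fix $\lambda=\epsilon w^{\alpha-1}$ and compare $\delta=0$ with $\delta=\epsilon N^{-1/2}$. If $\lambda\ge1/c_0$, the targets differ by $\gtrsim AN^{-1/2}w^{\alpha-1}$. Otherwise $Aw^{\alpha-1}\lesssim1$, and the first pair already gives this order.

In the second pair, $\eta w^{-\alpha}\le\epsilon$ because $w\ge h_N$. In the third, $\lambda w^{1-\alpha}=\epsilon$. Thus $f-1$ has $\alpha$-Hölder norm $O(\epsilon)$ throughout. The representer is $\omega(x)=4a(x_1-1/2)$, so $\psi$ is bounded and is $1/2$-Hölder in $y$ in the $L^2$ norm. Assumption 1 holds.

The conditional densities and the Bernoulli probabilities are bounded away from zero. The Kullback–Leibler divergence for one observation is therefore at most a constant times $(a-a')^2+\int(f-f')^2$, where primes denote the second law. This is $O(\epsilon^2/N)$ for each pair. For small $\epsilon$, Pinsker's inequality bounds the total variation distance between the $N$-sample laws by $1/2$.

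One of the pairs separates the targets by $\gtrsim r_N(A,\underline g)$. For that pair, Le Cam's two-point inequality shows that every estimator misses by at least half the separation with probability at least $1/4$ under one of the laws. ∎

**Proof of Corollary 1.** Take $p$ even. Replace each binary covariate above by $p/2$ mutually exclusive dummies that sum to it, drawing the active label uniformly and independently of everything else. This leaves the likelihood ratio unchanged. It also leaves $B$ and $\omega$ unchanged for the first group of dummies.

Each factor is now split into $p/2$ equal parts, so $\delta_j\lesssim1/p$ in Proposition 1, applied on $[0,1]$. The densities are uniformly Lipschitz because $\alpha\ge1$. The total Shapley contribution of the first group is therefore $kg+O(p^{-1/2})$. For large $M'$, the two targets remain separated by $\gtrsim r_N(A,\underline g)$. ∎

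## References

Aumann, R., and L. Shapley (1974). *Values of Non-Atomic Games*. Princeton University Press.

Chernozhukov, V., I. Fernández-Val, and B. Melly (2013). Inference on counterfactual distributions. *Econometrica* 81.

Chernozhukov, V., W. Newey, and R. Singh (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica* 90.

DiNardo, J., N. Fortin, and T. Lemieux (1996). Labor market institutions and the distribution of wages, 1973–1992: A semiparametric approach. *Econometrica* 64.

Firpo, S., N. Fortin, and T. Lemieux (2009). Unconditional quantile regressions. *Econometrica* 77.

Firpo, S., N. Fortin, and T. Lemieux (2018). Decomposing wage distributions using recentered influence function regressions. *Econometrics* 6.

Fortin, N., T. Lemieux, and S. Firpo (2011). Decomposition methods in economics. *Handbook of Labor Economics* 4A.

Horiuchi, S., J. Wilmoth, and S. Pletcher (2008). A decomposition method based on a model of continuous change. *Demography* 45.

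Ibragimov, R., and U. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28.

Ju, B.-G., E. Miyagawa, and T. Sakai (2007). Non-manipulable division rules in claim problems and generalizations. *Journal of Economic Theory* 132.

Kato, R., and Y. Sasaki (2026). Root-$n$ asymptotically normal estimation of unconditional quantile partial effects. arXiv:2612.00350.

Koh, H. (2026). Model-agnostic decomposition of the difference in mean response between two groups via game-theoretic attribution with minimum-switching-distortion coupling. arXiv:2611.38556.

Moulin, H. (2002). Axiomatic cost and surplus sharing. *Handbook of Social Choice and Welfare* 1.

O'Neill, B. (1982). A problem of rights arbitration from the Talmud. *Mathematical Social Sciences* 2.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

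Rothe, C. (2015). Decomposing the composition effect. *Journal of Business & Economic Statistics* 33.

Sasaki, Y., T. Ura, and Y. Zhang (2022). Unconditional quantile regression with high-dimensional data. *Quantitative Economics* 13.

Shorrocks, A. (2013). Decomposition procedures for distributional analysis: A unified framework based on the Shapley value. *Journal of Economic Inequality* 11.

van der Vaart, A., and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
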